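\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Beta}{\mathrm{Beta}}
\newcommand{\Cn}{\hat{C}^{\mathrm{naive}}}

\title{Conformal inference without a calibration set:\\ an exact Beta coverage law, almost free for stable learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With i.i.d.\ data, the coverage of a split conformal prediction set, conditional on the data, follows a known Beta distribution. The price is a calibration sample on which the model cannot be trained. This paper introduces {\em conformalized peeling}, a randomized method that sets aside no such sample. For every distribution and every learning algorithm, its coverage has exactly the Beta law of split conformal inference with all $n$ observations used for calibration. It fits $O(\log n)$ models, none at test time. If the learner is stable under reweighting of the data and its scores have a bounded density, the suitably tuned method agrees with a level set of the model trained on all $n$ observations, except with probability $O(\log^2 n/n)$ for fixed stability and density constants. The stability condition holds for full-batch gradient descent on smooth, Lipschitz, possibly non-convex losses, with Lipschitz scores and a fixed stopping time. We also prove that such agreement is impossible without some condition on the learner.
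\end{abstract}

\section{Introduction}

A neural network is most useful when it is both accurate and equipped with reliable uncertainty estimates, and these two goals compete for data. Split conformal inference \cite{vovk2005} turns any trained model into prediction sets with guaranteed coverage, but every observation it uses for calibration is lost to training.

In return, splitting gives more than average validity. If the data are i.i.d.\ and the scores have no ties, the fraction of future cases that the deployed set will cover has a Beta distribution, whatever the model and the population \cite{wilks,vovk2012}. The user therefore knows exactly how likely an unlucky calibration is. The spread of this distribution is determined by the size of the calibration sample, which is why that sample must be large.

Liang, Zhou and Sesia \cite{ces} asked whether conformal inference can be had for free. Their conformalized early stopping (CES) method stores checkpoints along the training path and lets one hold-out sample serve for both model selection and calibration. Two costs remain. The hold-out sample never contributes to the gradient updates, and the guarantee concerns coverage averaged over that sample. The strongest form of their question is whether the same $n$ observations can deliver the model trained on all $n$ of them {\em and} the exact coverage law of $n$ fresh calibration points.

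This paper shows that they can, up to a nearly minimal correction, whenever the learner is stable in a sense defined below. Our method reveals the data to the learner in rounds, beginning with the observations that lie far from the boundary of the prediction set. Its coverage has the exact Beta law for all $n$ observations, with no assumption on the learner. For a stable learner whose scores have a bounded density, its output differs with probability $O(\log^2 n/n)$ from the naive set obtained by training and calibrating on the full data. By comparison, withholding a fixed fraction of the data typically perturbs a parametric model by order $n^{-1/2}$, and calibrating on that fraction inflates the variance of the coverage by a constant factor.

Section~\ref{sec:methods} develops the method, starting from its validity and then addressing arbitrary learners, stable learners, and early-stopped networks. Section~\ref{sec:lower} gives two lower bounds, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the Appendices.

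\subsection*{Related Work}

Reusing calibration data to select among pre-trained models is studied in \cite{ces,yang,modsel}. Full conformal inference \cite{vovk2005} also reuses the training data, but it generally refits the model for each test point and candidate label. The jackknife+ \cite{jackknife} needs $n$ fits and guarantees coverage $1-2\alpha$. Neither controls coverage conditional on the data for arbitrary learners \cite{bian}, although stability gives approximate control \cite{liangbarber}. Other methods avoid refitting by using a known stability bound \cite{ndiaye}, by training privately \cite{cho}, or by scoring each observation just before a sequential learner uses it \cite{rolling}. To our knowledge, none of these has an exact distribution-free coverage law. In this paper, stability is needed only for efficiency.

Our validity proof is an application of the statistically equivalent blocks of Tukey \cite{tukey}, in the sequential form due to Fraser \cite{fraser} and Kemperman \cite{kemperman}. That theory allows each cut of the sample space to depend on the observations already cut off. Our contribution is a way of choosing the cuts so that they reproduce the full-data model, together with its analysis. Earlier tolerance regions with a shape fitted to the whole sample have asymptotic guarantees \cite{dibucchianico,liliu}, while an exact Beta law is known for the special class of fully supported convex programs \cite{campi}.

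Two further ideas are borrowed. Refitting a model as data are gradually unmasked is familiar from interactive multiple testing \cite{adapt,acs}. Using a random subsample to trap a quantile in a narrow band is a device for speeding up selection \cite{floyd} and quantile regression \cite{portnoy}. Here the subsample also stands in for the observations that the learner is not yet allowed to see.

\section{Methods} \label{sec:methods}

\subsection{Split Conformal Inference and its Coverage Law}

Let $Z_i=(X_i,Y_i)$, for $i\in[n]=\{1,\ldots,n\}$, be the available data, and let $Z_{n+1}$ be a test point. Unless stated otherwise, they are i.i.d.\ from an unknown distribution $P$. Throughout, we fix $\alpha\in(0,1/2]$ and write
\[
k=\lceil(1-\alpha)(n+1)\rceil .
\]
A {\em learner} takes a list of observations, with nonnegative weights summing to $n$, and returns a real-valued score function $S(x,y)$. Large scores indicate implausible labels. A typical learner minimizes a weighted loss by gradient descent, stops early, and returns an absolute residual. All maps are assumed measurable, and any random seed of the learner is treated as fixed.

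The {\em realized coverage} of a prediction set $\hat C$ is
\[
W=\P{Y_{n+1}\in\hat C(X_{n+1})\mid\mathcal F},
\]
where $\mathcal F$ contains the data and all randomness drawn before test time. Suppose $S$ was trained on separate data and $S(Z_{n+1})$ has no atoms. Thresholding $S$ at the $k$-th smallest of $S(Z_1),\ldots,S(Z_n)$ then gives
\begin{equation}\label{eq:beta}
W\sim\Beta(k,\,n+1-k).
\end{equation}
Our goal is to obtain \eqref{eq:beta} when there are no separate data.

\subsection{The Naive Full-Data Benchmark}

Let $S^*$ be the score fitted to $Z_1,\ldots,Z_n$ with unit weights, let $q^*$ be the $k$-th smallest of $S^*(Z_1),\ldots,S^*(Z_n)$, and define
\[
\Cn(x)=\{y: S^*(x,y)\le q^*\}.
\]
This set wastes no data, but it has no general guarantee: an interpolating regression model can have zero training residuals and zero coverage. The naive benchmark of \cite{ces} is the special case in which the learner only chooses among pre-trained checkpoints. We seek a set that always satisfies \eqref{eq:beta} and nearly coincides with $\Cn$ for well-behaved learners.

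\subsection{Preview of the Method}

The method maintains an {\em undecided region} of the sample space, and it hides the observations in that region from the learner. In each round, it accepts the part of the region where the current score is lowest, rejects the part where it is highest, and reveals the observations in both parts. Every cut is made with a model that has not seen the observations being cut, and this yields \eqref{eq:beta}.

The difficulty is that decisions are final, while the hidden observations are exactly those near the boundary. Omitting $h$ of them can bias the model by order $h/n$. The undecided region also has probability about $h/n$, so the boundary of the full-data set could escape from it.

To prevent this, each round first reveals $r$ hidden observations at random and gives each of them weight $h/r$. For a stable learner, the error then falls to order $h/(n\sqrt r)$. Its ratio to the size of the undecided region does not depend on $h$. A logarithmic value of $r$ therefore suffices to halve the region again and again, until only about $\log^2 n$ observations remain in it.

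\subsection{Conformalized Peeling}

Attach to each observation, including the test point, two independent uniform marks $U_i,U_i'\in[0,1]$. The learner never sees them. The first is used for sampling and the second for breaking ties. Let $\mu$ be the law of a marked point $(Z_i,U_i,U'_i)$. The {\em key} of $(z,u,u')$ under a score $S$ is the pair $(S(z),u')$, ordered lexicographically.

The method has three parameters: a subsample size $r\ge1$, a number of rounds $J\ge2$, and a shrinkage factor $\kappa\ge2$. Put $b_j=\alpha\kappa^{-j}$, and set $a_j=\lfloor nb_j\rfloor$ for $1\le j<J$ and $a_J=0$. We always require
\begin{equation}\label{eq:schedule}
rJ<\lfloor nb_{J-1}\rfloor .
\end{equation}
This can be met as soon as $\alpha n\ge6$, and it implies $J\le\log_2 n$. The acceptance and rejection counts are
\[
c_1=k-a_1,\qquad d_1=n+1-k-rJ-a_1,\qquad c_j=d_j=a_{j-1}-a_j\quad(2\le j\le J).
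\]
They are positive, because $k\ge n+1-k\ge2a_1$, $rJ<a_1$, and $a_j\le a_{j-1}/2$. They also satisfy $\sum_j c_j=k$ and $\sum_j(r+c_j+d_j)=n+1$. The procedure is outlined in Algorithm~\ref{alg:peel}.

\begin{algorithm}[H]
\caption{Conformalized peeling}\label{alg:peel}
\begin{algorithmic}[1]
\STATE \textbf{Input}: Marked data; a learner; level $\alpha$; parameters $r,J,\kappa$ satisfying \eqref{eq:schedule}.
\STATE Let $H_0$ be the whole space of marked points, and declare all $n$ observations hidden.
\FOR{$j=1,\ldots,J$}
\STATE Let $h_j$ be the number of hidden observations.
\STATE {\em Sample.} Reveal the $r$ hidden observations with the smallest first marks. Let $R_j$ be the part of $H_{j-1}$ where $u$ is at most the largest of these marks.
\STATE {\em Fit.} Train $S_j$ on the revealed observations, listed in the order revealed. Give weight $h_j/r$ to the $r$ just sampled and weight $1$ to the others.
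\STATE {\em Accept.} Reveal the $c_j$ hidden observations with the smallest keys under $S_j$, and call their largest score $q_j^-$. Let $I_j$ be the part of $H_{j-1}\setminus R_j$ with key at most their largest key.
\STATE {\em Reject.} If $j<J$, reveal the $d_j$ hidden observations with the largest keys, and call their smallest score $q_j^+$. Let $O_j$ be the part of $H_{j-1}\setminus(R_j\cup I_j)$ with key at least their smallest key. If $j=J$, set $O_J=H_{J-1}\setminus(R_J\cup I_J)$ and $q_J^+=q_J^-$.
\STATE Set $H_j=H_{j-1}\setminus(R_j\cup I_j\cup O_j)$.
\ENDFOR
\STATE \textbf{Output}: $\hat C(X_{n+1})=\{y:((X_{n+1},y),U_{n+1},U'_{n+1})\in I_1\cup\cdots\cup I_J\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
Let $\hat C$ be the output of Algorithm~\ref{alg:peel}, applied with any learner. If $Z_1,\ldots,Z_{n+1}$ are i.i.d., then $W\sim\Beta(k,n+1-k)$. If they are only exchangeable, then $\mathbb P[Y_{n+1}\in\hat C(X_{n+1})]=k/(n+1)$.
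\end{theorem}

In particular, the learner may interpolate its data or use any early stopping rule based on the observations it receives.

\subsection{Efficiency for Arbitrary Learners}

We identify $\hat C$ with the region $I_1\cup\cdots\cup I_J$, and we write $\sd$ for the symmetric difference. The next result says that $\hat C$ is close to a level set of any score that the checkpoints $S_1,\ldots,S_J$ track with increasing accuracy. For a score $S$ whose distribution function $F$ under $P$ is continuous, define
\begin{equation}\label{eq:gamma}
\gamma(S)=P\big\{z: |F(S_j(z))-F(S(z))|>b_j/48\ \text{ for some } j\in[J]\big\}.
\end{equation}

\begin{theorem}\label{thm:oracle}
Assume the data are i.i.d., and apply Algorithm~\ref{alg:peel} with any learner. With probability at least $1-3Je^{-r/6}$, the following holds simultaneously for all scores $S$ with a continuous distribution under $P$:
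\[
\inf_{q\in\mathbb R}\ \mu\big(\hat C\sd\{S\le q\}\big)\ \le\ 6\alpha\kappa^{1-J}+\frac{50\kappa}{\alpha}\,\gamma(S).
\]
\end{theorem}

Since the statement is simultaneous, it applies to $S=S^*$ whenever that score has a continuous distribution. The quantity $\gamma(S^*)$ involves only behavior on new points, so memorizing the training data does not by itself increase it.

\subsection{Efficiency for Stable Learners}

Now consider a learner that ignores the order of its input. For weights $w\in[0,\infty)^n$ summing to $n$, let $S^w$ be the score fitted to the observations with positive weight. We call a data set {\em $(\Lambda,p)$-stable} for this learner if there are vectors $g_{t,i}$, for $t\in[p]$ and $i\in[n]$, in the unit ball of a Hilbert space such that
\begin{equation}\label{eq:stable}
\sup_z|S^w(z)-S^*(z)|\le\Lambda\max_{t\in[p]}\Big\|\frac1n\sum_{i=1}^n(w_i-1)g_{t,i}\Big\|\qquad\text{for all such } w.
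\end{equation}
The vectors may depend on the whole data set, and their dimension is unrestricted. For gradient descent they will be the gradients along the full-data training path. Condition~\eqref{eq:stable} asks for more than a bound on the influence of each observation: changes of weight that cancel on average must also have little effect.

\begin{theorem}\label{thm:stable}
Assume the data are i.i.d. Suppose that, with probability at least $1-\delta$, the data set is $(\Lambda,p)$-stable and the law of $S^*$ under $P$ has a density bounded by $M$. Apply Algorithm~\ref{alg:peel} with $J\ge3$ and
\begin{equation}\label{eq:r}
r\ge\max\big\{12,\ (288\,\kappa M\Lambda/\alpha)^2\big\}\log(np).
\end{equation}
Then
\begin{equation}\label{eq:disagree}
\P{Y_{n+1}\in\hat C(X_{n+1})\sd\Cn(X_{n+1})}\le3\alpha\kappa^{2-J}+\frac1n+\delta.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:rates}
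Consider the setting of Theorem~\ref{thm:stable}.
\begin{enumerate}
\item[(a)] Take $\kappa=2$, the smallest $r$ satisfying \eqref{eq:r}, and the largest $J$ satisfying \eqref{eq:schedule}. If $n$ is large enough that $J\ge3$, then the left side of \eqref{eq:disagree} is at most
\[
\frac{25\,r\log_2n}{n}+\delta=O\left(\Big(1+\frac{M\Lambda}{\alpha}\Big)^2\,\frac{\log(np)\log n}{n}\right)+\delta.
\]
\item[(b)] For fixed $J\ge3$, $\alpha$, $M$, $\Lambda$ and $p$, and for large $n$, one can choose $\kappa$ and $r$ so that the left side of \eqref{eq:disagree} is at most $O\big((\log n/n)^{(J-2)/(J+1)}\big)+\delta$.
\end{enumerate}
\end{corollary}

When $\delta=0$, part (b) shows that six fits already make the disagreement $o(n^{-1/2})$, which is smaller than the fluctuations of $W$ itself. Choosing $r$ by \eqref{eq:r} requires an upper bound on $M\Lambda$. A wrong bound can harm efficiency, but it cannot affect Theorem~\ref{thm:exact}.

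\subsection{Peeling for Early-Stopped Neural Networks}

Consider $T$ steps of weighted gradient descent from a fixed initialization,
\[
\theta^w_{t}=\theta^w_{t-1}-\frac\eta n\sum_{i=1}^n w_i\nabla\ell(\theta^w_{t-1};Z_i),\qquad t\in[T],
\]
and let $\tau=\eta T$ be the training time. Suppose the loss is twice continuously differentiable in $\theta$ and, for all $\theta$ and $z$,
\begin{equation}\label{eq:smooth}
\|\nabla\ell(\theta;z)\|\le G,\qquad -\rho\,\mathrm{Id}\preceq\nabla^2\ell(\theta;z)\preceq(2/\eta)\,\mathrm{Id},
\end{equation}
where $G>0$ and $\rho\ge0$. Suppose also that the score $s(\theta;z)$ is $G$-Lipschitz in $\theta$.

The learner may stop at step $T$. Alternatively, it may pick, from a fixed subset of $[T]$, the step minimizing the weighted validation loss $n^{-1}\sum_iw_i\ell^{\mathrm{es}}(\theta_t^w;Z_i)$. Here $\ell^{\mathrm{es}}$ takes values in $[0,1]$ and is $G$-Lipschitz in $\theta$. The usual separation of training and validation data is covered by appending a random flag to each $z$ and letting each loss vanish on one value of the flag.

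\begin{proposition}\label{prop:gd}
Under these conditions, let $\Lambda_0=G^2\tau e^{\rho\tau}$.
\begin{enumerate}
\item[(a)] If the learner stops at step $T$, every data set is $(\Lambda_0,T)$-stable.
\item[(b)] If it stops by validation, consider a data set on which, with unit weights, the best step beats all other candidates by at least $\Delta>0$. This data set is $(\Lambda,2T)$-stable with $\Lambda=\Lambda_0[1+2(1+\Lambda_0)/\Delta]$.
\end{enumerate}
\end{proposition}

The proof adapts the stability recursion of \cite{hardt}. For wide shallow networks, $\rho$ is small \cite{richards}, which gives a result free of the width and the input dimension.

\begin{corollary}\label{cor:net}
Assume the data are i.i.d., $\|x\|\le1$ on the feature space, and $Y$ given $X$ has a density bounded by $M_0$. Consider the network $f_\theta(x)=m^{-1/2}\sum_{l=1}^m\sigma_l\tanh\langle\theta_l,x\rangle$ with fixed signs $\sigma_l$. Train it on the loss $\log\cosh(y-f_\theta(x))$ for $T$ steps of size $\eta\le1$, where $\tau=\eta T\le\sqrt m$, and use the score $|y-f_\theta(x)|$. Tune Algorithm~\ref{alg:peel} as in Corollary~\ref{cor:rates}(a), with $M=2M_0$, $\Lambda=e\tau$ and $p=T$, and suppose $J\ge3$. Then $W\sim\Beta(k,n+1-k)$ and, for an absolute constant $C$,
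\[
\P{Y_{n+1}\in\hat C(X_{n+1})\sd\Cn(X_{n+1})}\le C\Big(1+\frac{M_0\tau}{\alpha}\Big)^2\,\frac{\log(nT)\log n}{n}.
\]
\end{corollary}

\subsection{Implementation Details and Computational Cost}

Algorithm~\ref{alg:peel} fits and stores $J\le\log_2n$ models, with at most three cutoffs for each. A prediction requires evaluating these models and replaying the cuts. With absolute residual scores, membership of $y$ can change only at the at most $4J$ points where some $S_j(x,y)$ equals $q_j^\pm$. The set is thus an explicit union of $O(J)$ intervals.

The regions $R_j$ are excluded from $\hat C$, so the test marks can occasionally produce an empty set. The next result gives two alternatives. The first ignores the sampling mark at test time, at the price of slight over-coverage. The second keeps the exact law with no test-time randomness.

\begin{proposition}\label{prop:derandom}
Assume the data are i.i.d., and consider any learner.
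\begin{enumerate}
\item[(a)] If $U_{n+1}$ is replaced by $1$, the realized coverage lies between $W$ and a random variable with law $\Beta(k+rJ,\,n+1-k-rJ)$.
\item[(b)] Suppose a real feature $\phi(X)$ has no atoms. Draw $\omega$ once, uniformly on $(0,A)$. Give every point the marks $U=\omega\phi(X)\bmod1$ and $U'=\phi(X)$. Then \eqref{eq:beta} holds for every $A>0$. Under the assumptions of Theorem~\ref{thm:stable}, the bound \eqref{eq:disagree} holds up to an additive term that vanishes as $A\to\infty$, for fixed $n$ and $P$.
\end{enumerate}
\end{proposition}

\section{Lower Bounds}\label{sec:lower}

The following bounds apply to all methods, including those that know the learner and may refit it without limit. The first shows that the dependence on $n$ in Corollary~\ref{cor:rates}(a) is optimal up to logarithmic factors. The second shows that a condition on the learner is necessary, even if we ask only for closeness to some level set of $S^*$.

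\begin{theorem}\label{thm:lower}
Assume $k\le n$.
\begin{enumerate}
\item[(a)] For every $\Lambda\in(0,n]$, there are a learner and a distribution meeting the stability and density conditions of Theorem~\ref{thm:stable}, with $M=p=1$ and $\delta=0$, such that every prediction set $\tilde C$ with marginal coverage at least $k/(n+1)$ satisfies
\[
\P{Y_{n+1}\in\tilde C(X_{n+1})\sd\Cn(X_{n+1})}\ge\frac{\Lambda}{2n}.
\]
\item[(b)] There are a learner and a finite family of distributions, under each of which $S^*$ has a density bounded by $1$, with the following property. If a method $\tilde C$ satisfies \eqref{eq:beta} throughout the family, then for some member
\[
\E{\inf_{q\in\mathbb R}\mu\big(\tilde C\sd\{S^*\le q\}\big)}\ge\frac{\alpha}{16}-\frac1{\sqrt n}.
\]
\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:discussion}

The exact coverage law of split conformal inference does not require a separate calibration sample. It is enough to keep each observation from the learner until its part of the sample space has been decided. For stable learners, this constraint changes the full-data prediction set very little. Early stopping enters by controlling the stability constant, and hence the size of that change.

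The results are theoretical. The constants have not been optimized, \eqref{eq:r} is too conservative to guide tuning at moderate sample sizes, and we report no experiments. The set is built for one level $\alpha$ at a time. We verified stability only for full-batch gradient descent on smooth losses, and for validation-based stopping only when the best checkpoint wins by a margin. For other training procedures, Theorems~\ref{thm:exact} and~\ref{thm:oracle} still apply, but $\gamma(S^*)$ may be large. Finally, our upper bound is quadratic in $\Lambda$ and our lower bound is linear. We do not know which dependence is correct.

\appendix
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\setcounter{equation}{0}

\section{Review of Statistically Equivalent Blocks}\label{app:blocks}

We recall the construction of \cite{tukey,fraser,kemperman} in the form needed here, with a proof for completeness. Start from points $\xi_1,\ldots,\xi_n$, and let $K_0$ be the whole space. At step $i\in[n]$, choose a key function $\varphi_i$ with values in the lexicographically ordered plane. The choice may depend only on the sequence of points removed so far. Remove the remaining point with the smallest key, and call that key $v_i$. Set
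\[
B_i=\{\xi\in K_{i-1}:\varphi_i(\xi)\le v_i\},\qquad K_i=K_{i-1}\setminus B_i.
\]
Together with $B_{n+1}=K_n$, these {\em blocks} partition the space.

\begin{lemma}\label{lem:blocks}
(a) Suppose the points are i.i.d.\ from $\mu$ and every possible key function has an atomless law under $\mu$. Then $(\mu(B_1),\ldots,\mu(B_{n+1}))$ is Dirichlet$(1,\ldots,1)$. In particular, for $1\le c\le n$, the union of $c$ blocks with fixed indices has mass distributed as $\Beta(c,n+1-c)$.

(b) Suppose $\xi_1,\ldots,\xi_{n+1}$ are exchangeable and, almost surely, have distinct keys under every possible key function. Then $\mathbb P[\xi_{n+1}\in B_i]=1/(n+1)$ for every $i$.
\end{lemma}

\begin{proof}
(a) We show by induction that, given the indices and values of the first $i-1$ removed points, the other $n-i+1$ points are i.i.d.\ from $\nu=\mu(\cdot\mid K_{i-1})$. This is clear for $i=1$.

Assume it at step $i$, so that $\varphi_i$ is fixed by the conditioning, and put $\Phi(v)=\nu\{\varphi_i\le v\}$. For $\xi\sim\nu$, the $l$-th moment of $\Phi(\varphi_i(\xi))$ is the probability that a given one of $l+1$ i.i.d.\ keys is the largest. This is $1/(l+1)$, so $\Phi(\varphi_i(\xi))$ is uniform. Therefore $\mu(B_i)/\mu(K_{i-1})=\Phi(v_i)$ is the minimum of $n-i+1$ independent uniforms. It has law $\Beta(1,n-i+1)$, independently of the past.

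Given also the index and value of the minimizer, each other point is constrained only to have a key above $v_i$. These points are therefore i.i.d.\ from $\mu(\cdot\mid K_i)$, which completes the induction. The independent ratios just found are the stick-breaking representation of the Dirichlet$(1,\ldots,1)$ law.

(b) Apply the same $n$ steps to all $n+1$ points, and regard the surviving point as removed at step $n+1$. The sequence of removed values depends only on the unordered set of points. By exchangeability, the step at which $\xi_{n+1}$ is removed is uniform on $[n+1]$. Before that step, the runs with and without $\xi_{n+1}$ remove the same points and choose the same key functions. Hence $\xi_{n+1}$ is removed at step $i$ exactly when it belongs to $B_i$.
\end{proof}

\section{Mathematical Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Reveal the observations in Algorithm~\ref{alg:peel} one at a time. This is the construction of Appendix~\ref{app:blocks}, with key $(u,0)$ for sampling, $(S_j(z),u')$ for acceptance, and $(-S_j(z),-u')$ for rejection. The score $S_j$ depends only on previously removed points, since $h_j$ is deterministic. After the last acceptance step, remove any remaining points using the key $(u',0)$. The marks make all key laws atomless, and they make the keys of the $n+1$ points almost surely distinct.

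The regions $R_j$, $I_j$ and $O_j$ are then unions of $r$, $c_j$ and $d_j$ blocks with deterministic indices, where $O_J$ includes $B_{n+1}$. Since $\sum_jc_j=k$, both claims follow from Lemma~\ref{lem:blocks}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
{\em Step 1: masses of the regions.} A variable $Q\sim\Beta(c,n+1-c)$ is distributed as the $c$-th smallest of $n$ independent uniforms. The binomial Chernoff bounds therefore give
\begin{equation}\label{eq:chernoff}
\P{Q\le c/(2n)}\le e^{-c/6},\qquad \P{Q>2c/n}\le e^{-c/4}.
\end{equation}
Fix $j\in[J-1]$, and let $E_j$ be the complement of $\bigcup_{i\le j}(I_i\cup O_i)$. It consists of $2a_j+rJ\le3nb_j$ blocks. Each of $I_{j+1}$ and $O_{j+1}$ consists of $a_j-a_{j+1}\ge a_j/2\ge nb_j/4$ blocks. Let $\Omega$ be the event that
\[
\mu(I_{j+1})>b_j/8,\qquad\mu(O_{j+1})>b_j/8,\qquad\mu(E_j)\le6b_j\qquad\text{for all }j\in[J-1].
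\]
Since $a_j>rJ\ge2r$, Lemma~\ref{lem:blocks} and \eqref{eq:chernoff} give $\mathbb P[\Omega^c]\le3Je^{-r/6}$. The rest of the proof is deterministic on $\Omega$.

{\em Step 2: the cutoffs are nested.} Fix $S$, with continuous distribution function $F$. Write $\gamma=\gamma(S)$, $\varepsilon_j=b_j/48$, $\lambda_j^\pm=F(q_j^\pm)$ and $V=F\circ S$. Under $\mu$, the variable $V$ is uniform. Let $N$ be the exceptional set in \eqref{eq:gamma}, which has mass $\gamma$. Outside $N$,
\begin{equation}\label{eq:regions}
V\le\lambda_j^-+\varepsilon_j\ \text{ on }I_j,\qquad
V\ge\lambda_j^+-\varepsilon_j\ \text{ on }O_j,\qquad
\lambda_j^--\varepsilon_j\le V\le\lambda_j^++\varepsilon_j\ \text{ on }H_j.
\end{equation}
Suppose $j\le J-1$ and $\gamma\le b_j/16$. As $I_{j+1}\subseteq H_j$, we have
\[
I_{j+1}\setminus N\subseteq\{\lambda_j^--\varepsilon_j\le V\le\lambda_{j+1}^-+\varepsilon_{j+1}\}.
\]
The left side has mass greater than $b_j/16=3\varepsilon_j\ge2(\varepsilon_j+\varepsilon_{j+1})$. Because $V$ is uniform, the interval on the right must be longer than $2(\varepsilon_j+\varepsilon_{j+1})$. The same argument applies to $O_{j+1}$. We obtain
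\begin{equation}\label{eq:nested}
\lambda_j^-+\varepsilon_j<\lambda_{j+1}^--\varepsilon_{j+1},\qquad
\lambda_{j+1}^++\varepsilon_{j+1}<\lambda_j^+-\varepsilon_j.
\end{equation}

{\em Step 3: choosing the threshold.} If $\gamma>b_1/16$, then $50\kappa\gamma/\alpha>1$ and there is nothing to prove. Otherwise, let $l$ be the largest $j\le J-1$ with $\gamma\le b_j/16$. Then \eqref{eq:nested} holds for all $j\le l$, so
\[
\lambda_j^-+\varepsilon_j<\lambda_{l+1}^-\le\lambda_{l+1}^+<\lambda_j^+-\varepsilon_j\qquad(j\le l).
\]
Take $q=q_{l+1}^-$. By \eqref{eq:regions} and the monotonicity of $F$, we have $S<q$ on $I_j\setminus N$ and $S>q$ on $O_j\setminus N$, for all $j\le l$. Hence $\hat C\sd\{S\le q\}\subseteq N\cup E_l$, which has mass at most $\gamma+6b_l$.

If $l=J-1$, this proves the claim. If $l<J-1$, then $b_l=\kappa b_{l+1}<16\kappa\gamma$, so $\gamma+6b_l\le97\kappa\gamma\le50\kappa\gamma/\alpha$.
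\end{proof}

The proof of Theorem~\ref{thm:stable} uses a standard concentration bound.

\begin{lemma}\label{lem:sampling}
Let $g_1,\ldots,g_h$ lie in the unit ball of a Hilbert space, with mean $\bar g$. Let $\mathcal R$ be a uniformly random subset of $[h]$ of size $r<h$, and put $f=\|r^{-1}\sum_{i\in\mathcal R}g_i-\bar g\|$. Then $\mathbb P[f>(1+\sqrt{2x})/\sqrt r]\le e^{-x}$ for all $x>0$.
\end{lemma}

\begin{proof}
The variance formula for sampling without replacement gives
\[
\E{f^2}=\frac{h-r}{r(h-1)}\cdot\frac1h\sum_{i=1}^h\|g_i-\bar g\|^2\le\frac1r.
\]
Expose the $r$ draws in order. Given the earlier draws, two possible values of the next one can be coupled, by transposing them, so that the final subsets differ in at most one element. This changes $f$ by at most $2/r$. Each increment of the Doob martingale of $f$ thus has conditional range at most $2/r$. The Azuma--Hoeffding inequality gives $\mathbb P[f>\mathbb Ef+t]\le e^{-rt^2/2}$. Take $t=\sqrt{2x/r}$.
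\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
{\em Step 1: every checkpoint tracks the full-data model.} Condition on a data set satisfying both assumptions, and on the tie-breaking marks. Then $S^*$ and the vectors in \eqref{eq:stable} are fixed.

Condition further on the ordered indices sampled in rounds $1,\ldots,j-1$. These determine the set $\mathcal H$ of indices hidden at the start of round $j$. The conditioning event says that the sampled indices had the smallest first marks, in the given order, among those hidden at the time. All indices in $\mathcal H$ were hidden and unsampled in every earlier round, so the event is invariant under permutations of their first marks. The sample $\mathcal R$ of round $j$ is therefore a uniformly random $r$-subset of $\mathcal H$.

The weights $w$ of round $j$ equal $h_j/r$ on $\mathcal R$, zero on $\mathcal H\setminus\mathcal R$, and one elsewhere. Thus
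\[
\frac1n\sum_{i=1}^n(w_i-1)g_{t,i}=\frac{h_j}{n}\Big(\frac1r\sum_{i\in\mathcal R}g_{t,i}-\frac1{h_j}\sum_{i\in\mathcal H}g_{t,i}\Big).
\]
We have $h_1=n=n\kappa b_1/\alpha$. For $j\ge2$, we have $h_j=2a_{j-1}+r(J-j+1)-1\le3n\kappa b_j$. In both cases, $h_j/n\le2\kappa b_j/\alpha$.

Apply Lemma~\ref{lem:sampling} with $x=2\log(np)$, and take a union bound over $t$ and $j$. With probability at least $1-J/n^2$, conditions \eqref{eq:stable} and \eqref{eq:r} give, for all $j\in[J]$,
\begin{equation}\label{eq:track}
M\sup_z|S_j(z)-S^*(z)|\le M\Lambda\cdot\frac{2\kappa b_j}{\alpha}\cdot3\sqrt{\frac{\log(np)}r}\le\frac{b_j}{48}.
\end{equation}

Now remove the conditioning, and consider the event on which the two assumptions, \eqref{eq:track} and $\Omega$ all hold. Since $r\ge12\log n$ and $J\le n/4$, its complement has probability at most $\delta+4J/n^2\le\delta+1/n$. On this event, use the notation of the proof of Theorem~\ref{thm:oracle} with $S=S^*$. The function $F$ is $M$-Lipschitz, so $N$ is empty. Hence \eqref{eq:regions} holds everywhere, including at the data points, and \eqref{eq:nested} holds for all $j\le J-1$.

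{\em Step 2: locating the naive threshold.} Put $v^-=\lambda_{J-2}^-+\varepsilon_{J-2}$ and $v^+=\lambda_{J-2}^+-\varepsilon_{J-2}$. Recall that $\lambda_J^-=\lambda_J^+$. By \eqref{eq:regions} and \eqref{eq:nested},
\[
V>v^-\ \text{ on }\ H_{J-1}\cup\bigcup_{j<J}O_j,\qquad V<v^+\ \text{ on }\ H_{J-1}\cup\bigcup_{j<J}I_j.
\]
An observation with $V\le v^-$ was therefore sampled or accepted before round $J$. By \eqref{eq:schedule}, the number of these is at most
\[
r(J-1)+k-a_{J-1}<k.
\]
Likewise, an observation with $V\ge v^+$ was sampled or rejected before round $J$. The number of these is at most
\[
r(J-1)+(n+1-k-rJ-a_{J-1})\le n-k.
\]
The $k$-th smallest value of $V$ in the data is $F(q^*)$, so $v^-<F(q^*)<v^+$.

{\em Step 3: comparing the sets.} For $j\le J-2$, we have $V\le v^-$ on $I_j$ and $V\ge v^+$ on $O_j$. Hence $S^*<q^*$ on $I_j$ and $S^*>q^*$ on $O_j$. It follows that $\hat C\sd\Cn\subseteq E_{J-2}$ on our event. Finally, Lemma~\ref{lem:blocks} gives
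\[
\E{\mu(E_{J-2})}=\frac{2a_{J-2}+rJ}{n+1}\le3b_{J-2}=3\alpha\kappa^{2-J}.
\]
Adding the probability of the complementary event proves \eqref{eq:disagree}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
(a) Maximality of $J$ gives $\lfloor nb_J\rfloor\le r(J+1)$, so $nb_J\le r(J+1)+1\le2rJ$. Hence $3b_{J-2}+1/n=12b_J+1/n\le25rJ/n$, and $J\le\log_2n$.

(b) Take $\kappa=c\,(n/\log n)^{1/(J+1)}$ and the smallest $r$ satisfying \eqref{eq:r}, so that $r=O(\kappa^2\log n)$. For a sufficiently small constant $c>0$ and all large $n$, we have $\kappa\ge2$ and \eqref{eq:schedule} holds. Substitute into \eqref{eq:disagree}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gd}]
(a) Write $\theta_t$ for the iterates with unit weights. Set $g_{t,i}=\nabla\ell(\theta_{t-1};Z_i)/G$ for $t\in[T]$, and let $\zeta$ be the maximum on the right side of \eqref{eq:stable}.

The weighted loss is a convex combination of functions satisfying \eqref{eq:smooth}. The Jacobian of the weighted update is thus symmetric, with eigenvalues in $[-1,1+\eta\rho]$, and the update is $(1+\eta\rho)$-Lipschitz. At the point $\theta_{t-1}$, the weighted and unweighted updates differ by at most $\eta G\zeta$. Therefore
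\[
\|\theta_t^w-\theta_t\|\le(1+\eta\rho)\|\theta_{t-1}^w-\theta_{t-1}\|+\eta G\zeta.
\]
Iterating gives $G\|\theta_t^w-\theta_t\|\le\Lambda_0\zeta$ for all $t\le T$. Since the score is $G$-Lipschitz, \eqref{eq:stable} follows.

(b) Add the $T$ scalar families $g_{T+t,i}=\ell^{\mathrm{es}}(\theta_t;Z_i)$, and let $\zeta$ be the maximum over all $2T$ families. At every step, the weighted and unweighted validation losses differ by at most $(1+\Lambda_0)\zeta$. If both runs choose the same step, their scores differ by at most $\Lambda_0\zeta$.

Otherwise, $2(1+\Lambda_0)\zeta\ge\Delta$. Any two unweighted iterates are within distance $G\tau$, so the chosen scores differ by at most
\[
\Lambda_0\zeta+G^2\tau\le\Lambda_0\zeta+\Lambda_0\le\Lambda_0\big[1+2(1+\Lambda_0)/\Delta\big]\zeta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:net}]
The first two derivatives of $\tanh$ are bounded by $1$ in absolute value. Hence $\|\nabla f_\theta(x)\|\le1$, and the block-diagonal Hessian $\nabla^2f_\theta(x)$ has operator norm at most $m^{-1/2}$. For $\psi=\log\cosh$, we have $|\psi'|\le1$ and $0\le\psi''\le1$. The Hessian of the loss is $\psi''\nabla f_\theta\nabla f_\theta^\top-\psi'\nabla^2f_\theta$, so its eigenvalues lie in $[-m^{-1/2},2]$.

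Thus \eqref{eq:smooth} holds with $G=1$ and $\rho=m^{-1/2}$, the score is $1$-Lipschitz, and $\Lambda_0\le e\tau$. For any fixed $\theta$, the absolute residual has a density bounded by $2M_0$. Apply Theorem~\ref{thm:exact}, Proposition~\ref{prop:gd}(a) and Corollary~\ref{cor:rates}(a), with $\delta=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:derandom}]
(a) A point outside $\bigcup_jR_j$ exceeds every sampling cutoff that it encounters. Raising its first mark to $1$ preserves this and leaves its keys unchanged, so it receives the same decision. Points in $\bigcup_jR_j$ were all excluded. The new coverage therefore lies between $W$ and the mass of $\bigcup_j(I_j\cup R_j)$, which is a union of $k+rJ$ fixed blocks.

(b) Given $\omega>0$, both marks have atomless laws, because each level set corresponds to at most countably many values of $\phi(X)$. Lemma~\ref{lem:blocks}(a) applies conditionally on $\omega$ and gives \eqref{eq:beta}.

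Apart from that lemma, the proof of Theorem~\ref{thm:stable} uses the distribution of the marks only in Step 1. There it suffices that the ordering of $U_1,\ldots,U_n$ is uniformly random given the data. Almost surely, $\sum_il_i\phi(X_i)\ne0$ for every nonzero integer vector $l$. For such data, every nontrivial Fourier coefficient of the law of $(U_1,\ldots,U_n)$ on the torus tends to zero as $A\to\infty$. That law thus converges weakly to the uniform one, and the law of the ordering converges to uniform in total variation. Dominated convergence over the data completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $X$ and $Y$ be independent and uniform on $[0,1]$, and define
\[
S^w(x,y)=y-\frac\Lambda n\sum_{i=1}^nw_i\mathbf 1[X_i=x].
\]
The $X_i$ are almost surely distinct, so \eqref{eq:stable} holds with $p=1$ and $g_{1,i}$ the standard basis vectors of $\mathbb R^n$. At a new point, $S^*=Y$ almost surely, so we may take $M=1$.

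The naive threshold is $Y_{(k)}-\Lambda/n$, where $Y_{(k)}$ is the $k$-th smallest response. Since $\min\{a,b\}\ge ab$ on $[0,1]^2$ and $\mathbb E[Y_{(k)}]=k/(n+1)\ge1/2$, the naive coverage is
\[
\frac{k}{n+1}-\E{\min\{Y_{(k)},\Lambda/n\}}\le\frac k{n+1}-\frac{\Lambda}{2n}.
\]
The probability that two sets disagree is at least the difference of their coverages.

(b) We use parities to leave the performance of the fitted model undetermined by the data. A similar device appears in \cite{elder}. For $\beta\in\mathbb F_2^{n+1}$, let $P_\beta$ draw $X$ uniformly from $\mathbb F_2^{n+1}$ and set $Y=(Y',Y'')$, where $Y'=\langle\beta,X\rangle$ and $Y''$ is an independent uniform variable on $[0,1]$. The learner finds the lexicographically first $\hat\beta$ consistent with its data, taking $\hat\beta=0$ if there is none. It returns
\[
S^*(x,y)=y''+\mathbf 1[y'\ne\langle\hat\beta,x\rangle].
\]
Under $P_\beta$, this score is uniform on $[0,1]$ if $\hat\beta=\beta$, and uniform on $[0,2]$ otherwise. Its level set of coverage $1-\alpha$, denoted $L_\beta$, is accordingly $\{S^*\le1-\alpha\}$ or $\{S^*\le2-2\alpha\}$. Write $\mu_\beta$ for $P_\beta$ augmented with any test-time randomness.

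Draw $\beta$ uniformly. The vectors $X_1,\ldots,X_n$ are linearly independent with probability at least $1-\sum_{i=0}^{n-1}2^{i-n-1}\ge1/2$. In that case, the posterior of $\beta$ is uniform on two vectors, $\hat\beta$ and some $\beta'$. Consider the region
\[
K=\big\{(x,y):\langle\hat\beta,x\rangle=\langle\beta',x\rangle=y',\ y''>1-\alpha\big\}.
\]
The laws $\mu_{\hat\beta}$ and $\mu_{\beta'}$ agree on $K$ and give it mass $\alpha/2$. Moreover, $K$ is contained in $L_{\beta'}$ and disjoint from $L_{\hat\beta}$. Every region $\tilde C$ therefore satisfies
\[
\mu_{\hat\beta}(\tilde C\sd L_{\hat\beta})+\mu_{\beta'}(\tilde C\sd L_{\beta'})\ge\alpha/2.
\]
Averaging over the posterior and then over the data shows that $\mathbb E[\mu_\beta(\tilde C\sd L_\beta)]\ge\alpha/8$ for at least one fixed $\beta$.

For this $\beta$, let $D=\inf_q\mu_\beta(\tilde C\sd\{S^*\le q\})$ and $W=\mu_\beta(\tilde C)$. Level sets are nested, so the distance between two of them equals the difference of their coverages. The triangle inequality then gives
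\[
\mu_\beta(\tilde C\sd L_\beta)\le2D+|W-(1-\alpha)|.
\]
By \eqref{eq:beta}, $\mathbb E|W-(1-\alpha)|\le1/(2\sqrt n)+1/n\le2/\sqrt n$. Hence $\mathbb E[D]\ge\alpha/16-1/\sqrt n$.
\end{proof}

\end{document}
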